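# Exact step size conditions for the alternating algorithm for the split equality fixed point problem with firmly quasi-nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the step sizes for which the alternating algorithm for the split equality fixed point problem converges, with or without Tychonov regularization. We consider consistent problems with demiclosed firmly quasi-nonexpansive mappings and linear operators satisfying $\|A\|^2\le\lambda_A$, $\|B\|^2\le\lambda_B$. Let the steps $\gamma_n$ stay in a compact subinterval of $(0,2/\max\{\lambda_A,\lambda_B\})$. Convergence holds for all such problems if and only if $\{\gamma_n\}$ is the sum of a sequence of bounded variation and a square-summable sequence, and its excess over $\frac23(\lambda_A^{-1}+\lambda_B^{-1})$ is square-summable. The convergence is weak without regularization. With vanishing, nonsummable regularization it is strong, and the limit is the minimum-norm solution. Necessity is shown with smooth mappings on $\mathbb R^3$. Every nonconstant periodic step sequence, however small, already fails for linear firmly nonexpansive mappings.

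**Keywords:** Split equality fixed point problem; Multiple-sets split feasibility problem; Alternating algorithm; Step size; Minimum-norm solution

## 1 Introduction and preliminaries

Throughout, $H_1,H_2,H_3$ are real Hilbert spaces, and $\operatorname{Fix}(T)$ is the fixed point set of a mapping $T$.

The split feasibility problem of Censor and Elfving [3] asks for a point of one closed convex set whose image under a linear operator lies in another. Byrne's CQ algorithm [2] solves it with steps in $(0,2/\|A\|^2)$. The multiple-sets split feasibility problem (MSSFP) was introduced in [4].

Given bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, the split equality fixed point problem (SEFPP) of Moudafi [9] is to

$$\text{find } x\in\operatorname{Fix}(U),\ y\in\operatorname{Fix}(T)\ \text{ such that } Ax=By. \tag{1.1}$$

We denote its solution set by $\Gamma$ and fix positive bounds $\lambda_A\ge\|A\|^2$, $\lambda_B\ge\|B\|^2$. For demiclosed firmly quasi-nonexpansive $U,T$, Moudafi proved weak convergence of the alternating algorithm

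$$\begin{cases}x_{n+1}=U\big(x_n-\gamma_nA^*(Ax_n-By_n)\big),\\ y_{n+1}=T\big(y_n+\gamma_nB^*(Ax_{n+1}-By_n)\big),\end{cases}\tag{1.2}$$

when $\{\gamma_n\}$ is *nondecreasing* and lies in $(\varepsilon,\min\{\lambda_A^{-1},\lambda_B^{-1}\}-\varepsilon)$. The simultaneous version has $x_n$ in place of $x_{n+1}$ in the second line. Moudafi and Al-Shemas [10] showed that it allows arbitrary steps in $(\varepsilon,2/(\lambda_A+\lambda_B)-\varepsilon)$.

Guan [6] combined the MSSFP and the SEFPP. Given finitely many closed convex sets $C_i,D_i,Q_j,\Theta_j$, the problem is to find $(x,y)$ with

$$x\in\operatorname{Fix}(T_1)\cap\bigcap_iC_i,\quad A_1x\in\bigcap_iD_i,\quad y\in\operatorname{Fix}(T_2)\cap\bigcap_jQ_j,\quad B_1y\in\bigcap_j\Theta_j,\quad Ax=By. \tag{1.3}$$

Guan's scheme is alternating and converges weakly. When the sets are the whole spaces, it is (1.2) with a constant step.

Extending [13], Xu and Shi [14] obtained strong convergence to the minimum-norm solution of (1.3). They inserted a Tychonov factor $1-\tau_n$, where $\tau_n\in(0,1)$ and

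- (i) $\tau_n\to0$;
- (ii) $\sum_n\tau_n=\infty$;
- (iii) $\sum_n|\tau_{n+1}-\tau_n|<\infty$ or $|\tau_{n+1}-\tau_n|/\tau_n\to0$.

Their algorithm keeps the step constant, updates the two variables simultaneously, and uses the projections onto $\operatorname{Fix}(T_i)$ instead of the mappings $T_i$. Removing these three restrictions leads, for problem (1.1), to the iteration

$$\begin{cases}x_{n+1}=U\big((1-\tau_n)\hat x_n\big), & \hat x_n=x_n-\gamma_nA^*(Ax_n-By_n),\\ y_{n+1}=T\big((1-\tau_n)\hat y_n\big), & \hat y_n=y_n+\gamma_nB^*(Ax_{n+1}-By_n).\end{cases}\tag{1.4}$$

Here $\gamma_n>0$ and $\tau_n\in[0,1)$, and we write $w_n=(x_n,y_n)$. The case $\tau_n\equiv0$ is (1.2). Two questions arise.

**Question 1.1** *How large can the steps in (1.2) and (1.4) be?*

**Question 1.2** *Can they vary freely, as in the simultaneous method? If not, exactly how much can they vary?*

We answer both questions for steps in the range of the CQ algorithm,

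$$0<\liminf_n\gamma_n\le\limsup_n\gamma_n<2/\max\{\lambda_A,\lambda_B\}. \tag{R}$$

Convergence for all admissible problems (Definition 1.4) turns out to be equivalent to the two conditions

$$\gamma_n=g_n+d_n\quad\text{with}\quad\sum_n|g_{n+1}-g_n|<\infty,\quad\sum_nd_n^2<\infty, \tag{S1}$$

$$\sum_n(\gamma_n-\gamma_*)_+^2<\infty,\qquad\text{where }\ \gamma_*=\frac23\Big(\frac1{\lambda_A}+\frac1{\lambda_B}\Big). \tag{S2}$$

For $\lambda_A=\lambda_B=1$, the bound $\gamma<1$ of [9, 10] on a constant step thus becomes $\gamma\le4/3$ for the alternating method, and no larger constant step works. Moudafi's monotonicity assumption cannot be deleted, and (S1) is its exact replacement.

Some ingredients are known. The starting identity (2.3) is essentially Moudafi's. Absorbing a change of metric of bounded variation is the idea of variable metric quasi-Fejér monotonicity [5], and the last part of our strong convergence proof is a variant of Maingé's argument [8]. A factor $4/3$ also occurs for primal-dual methods [1, 7], which are different iterations. Rotations are a standard test of step size bounds; see [12] for a recent instance. To our knowledge, the threshold $\gamma_*$, the criterion (S1) and the failure of small varying steps for (1.1) are new.

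Section 2 contains the estimates and the auxiliary constructions. Section 3 proves sufficiency (Theorem 3.1) and necessity (Theorem 3.2), and treats problem (1.3). Section 4 gives linear examples.

**Definition 1.3** A mapping $T:H\to H$ with a fixed point is *firmly quasi-nonexpansive* if $\|Tz-q\|^2\le\|z-q\|^2-\|z-Tz\|^2$ for all $z\in H$ and $q\in\operatorname{Fix}(T)$. Equivalently,

$$\langle Tz-q,\,z-Tz\rangle\ge0. \tag{1.5}$$

We call $T$ *demiclosed* if $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$ imply $Tz=z$. It is *firmly nonexpansive* if $2T-I$ is nonexpansive.

A firmly nonexpansive mapping with a fixed point is firmly quasi-nonexpansive, and it is demiclosed by [11]. Continuous mappings in finite dimensions are demiclosed.

**Definition 1.4** Problem (1.1) is *admissible* if $U,T$ are demiclosed and firmly quasi-nonexpansive, $\|A\|^2\le\lambda_A$, $\|B\|^2\le\lambda_B$, and $\Gamma\ne\emptyset$.

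In this case $\Gamma$ is closed and convex. Its element of minimum norm is denoted by $\bar w$.

**Lemma 1.5** ([11]) *Let $\Gamma$ be a nonempty subset of a Hilbert space. Suppose that $\|w_n-w^*\|$ converges for each $w^*\in\Gamma$, and that all weak cluster points of $\{w_n\}$ lie in $\Gamma$. Then $\{w_n\}$ converges weakly to a point of $\Gamma$.*

## 2 Energy estimates for the alternating iteration

Replacing $(A,B,\gamma_n)$ by $(cA,cB,\gamma_n/c^2)$ changes neither $\Gamma$ nor the iteration. In this section and in all later proofs we therefore normalize

$$\alpha:=\lambda_A^{-1}=1+\kappa,\qquad\beta:=\lambda_B^{-1}=1-\kappa,\qquad|\kappa|<1,$$

so that $\gamma_*=4/3$. We write $\Delta f_n=f_{n+1}-f_n$. The formula

$$[w]^2=\|w\|^2-\alpha\|Ax\|^2-\beta\|By\|^2,\qquad w=(x,y),$$

defines a nonnegative quadratic form, so $[\,\cdot\,]$ is a seminorm.

Let $\{w_n\}$ be generated by (1.4) for an admissible problem, and fix $w^*=(x^*,y^*)\in\Gamma$. Put

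$$p_n=A(x_n-x^*),\quad q_n=B(y_n-y^*),\quad r_n=p_n-q_n,\quad s_n=p_{n+1}-q_n.$$

Then $r_n=Ax_n-By_n$, $s_n=Ax_{n+1}-By_n$, and

$$\Delta p_n=s_n-r_n,\qquad\Delta q_n=s_n-r_{n+1}. \tag{2.1}$$

We also set

$$\begin{aligned}
Z_n&=\|w_n-w^*\|^2, & Y_n&=[w_n-w^*]^2-2\beta\langle r_n,q_n\rangle-2\kappa\|r_n\|^2,\\
F_n&=\alpha\|\Delta p_n\|^2+\beta\|\Delta q_n\|^2,\quad & J_n&=(1-3\kappa)\|s_n+r_n\|^2+(1+3\kappa)\|s_n+r_{n+1}\|^2,
\end{aligned}$$

and $\ell_n=\langle w_n-w^*,w_n\rangle$.

**Lemma 2.1** *Suppose that $0<\gamma_n<2$, and put*

$$\theta_n=\frac{\gamma_n}{2-\gamma_n},\qquad\mu_n=\frac{2(1+\theta_n)\tau_n}{1-\tau_n},\qquad E_n=(1+\theta_n)[\Delta w_n]^2+\frac{\theta_n}2J_n.$$

*Then*

$$\Delta Z_n+\theta_n\Delta Y_n+E_n+\Big(1-\frac{\theta_n}2\Big)F_n+\mu_n\ell_{n+1}\le0. \tag{2.2}$$

*Proof* Let $\hat w_n=(\hat x_n,\hat y_n)$. By (1.5),

$$\langle w_{n+1}-w^*,\,(1-\tau_n)(w_{n+1}-\hat w_n)+\tau_nw_{n+1}\rangle\le0.$$

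Multiplying by $2/(1-\tau_n)$ gives

$$\Delta Z_n+\|\Delta w_n\|^2+\gamma_nX_n+\frac{2\tau_n}{1-\tau_n}\ell_{n+1}\le0,$$

where $X_n=2\langle p_{n+1},r_n\rangle-2\langle q_{n+1},s_n\rangle$. By polarization,

$$X_n=-\Delta\|p_n\|^2+\|s_n\|^2+\|r_{n+1}\|^2-\|\Delta p_n\|^2-\|\Delta q_n\|^2. \tag{2.3}$$

The parallelogram law and (2.1) give

$$J_n-3F_n=4\big(\|s_n\|^2+\|r_{n+1}\|^2-\|\Delta p_n\|^2-\|\Delta q_n\|^2\big)-2(1-3\kappa)\Delta\|r_n\|^2.$$

Since $p_n=q_n+r_n$, we also have $Z_n-Y_n=2\|p_n\|^2-(1-3\kappa)\|r_n\|^2$. Hence

$$X_n=\tfrac14(J_n-3F_n)-\tfrac12\Delta(Z_n-Y_n).$$

Substitute this and $\|\Delta w_n\|^2=[\Delta w_n]^2+F_n$ into the inequality above, and multiply by $1+\theta_n=2/(2-\gamma_n)$. As $(1+\theta_n)\gamma_n=2\theta_n$, the result is (2.2). □

At the critical step $4/3$ we have $\theta_n=2$, and $F_n$ disappears from (2.2). The remaining term $E_n$ controls the differences of the residuals but not the residuals themselves. We recover them through a fourth-power estimate, a discrete inequality of Gagliardo–Nirenberg type.

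**Proposition 2.2** *Let $|\kappa|<1/3$. Suppose that $\{\gamma_n\}$ lies in a compact subinterval of $(0,2)$ and satisfies (S1) and (S2). There are a convergent sequence $\vartheta_n\in[0,2]$, a constant $K$ and numbers $\varepsilon_m\to0$ such that $V_n=Z_n+\vartheta_nY_n$ satisfies*

$$K^{-1}Z_n\le V_n\le KZ_n. \tag{2.4}$$

*Moreover, for $m<n$, with $M=\max_{m\le k\le n}V_k$ and $\Sigma=\sum_{k=m}^{n-1}E_k$,*

$$\sum_{k=m}^{n-1}\|r_k\|^4\le KM(M+\Sigma), \tag{2.5}$$

$$V_n-V_m+\Sigma+\sum_{k=m}^{n-1}\mu_k\ell_{k+1}\le\varepsilon_m(M+\Sigma). \tag{2.6}$$

*Proof* Implied constants depend only on $\kappa$ and the step sequence.

Let $\tilde g_n$ be the point of $[0,4/3]$ nearest to $g_n$. This sequence has bounded variation, and $|\gamma_n-\tilde g_n|\le(\gamma_n-4/3)_++|d_n|$. Put $\vartheta_n=\tilde g_n/(2-\tilde g_n)\in[0,2]$ and $\delta_n=\theta_n-\vartheta_n$. Then

$$\sum_n|\Delta\vartheta_n|<\infty,\qquad\sum_n\delta_n^2<\infty.$$

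Expanding the definitions gives

$$Z_n+2Y_n=3[w_n-w^*]^2+(1-3\kappa)\|r_n-q_n\|^2+(1+3\kappa)\|q_n\|^2.$$

This is comparable to $Z_n=[w_n-w^*]^2+\alpha\|r_n+q_n\|^2+\beta\|q_n\|^2$. Since $V_n$ is a convex combination of the two, (2.4) follows.

By the definition of $E_k$ and (2.1),

$$[\Delta w_k]+\|\Delta r_k\|+\|\Delta p_k+2r_k\|+\|\Delta q_k+2r_k\|=O(\sqrt{E_k}), \tag{2.7}$$

because the last three vectors are linear combinations of $s_k+r_k$ and $s_k+r_{k+1}$. For $m\le k\le n$ the vectors $w_k-w^*,p_k,q_k,r_k$ are $O(\sqrt M)$. For $m\le k<n$ we have $E_k=O(M)$.

Put $N_k=\|r_k\|^2\langle r_k,q_k\rangle$, so that $N_k=O(M^2)$. By (2.7),

$$\begin{aligned}
\Delta N_k&=\big\langle\|r_{k+1}\|^2r_{k+1}-\|r_k\|^2r_k,\ q_{k+1}\big\rangle+\|r_k\|^2\langle r_k,\Delta q_k\rangle\\
&=-2\|r_k\|^4+O\big(\|r_k\|^2\sqrt{ME_k}+ME_k\big)\\
&\le-\|r_k\|^4+O(ME_k).
\end{aligned}$$

Summation proves (2.5).

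Next, (2.7) gives $|\Delta Y_k|+F_k=O(\sqrt{ME_k}+\|r_k\|^2)$. Since $1-\theta_k/2\ge-|\delta_k|/2$, inequality (2.2) yields

$$\begin{aligned}
\Delta V_k+E_k+\mu_k\ell_{k+1}&\le|\Delta\vartheta_k|\,|Y_{k+1}|+|\delta_k|\big(|\Delta Y_k|+F_k\big)\\
&=O\Big(M|\Delta\vartheta_k|+|\delta_k|\big(\sqrt{ME_k}+\|r_k\|^2\big)\Big).
\end{aligned}$$

Sum over $m\le k<n$, and use the Cauchy–Schwarz inequality and (2.5). This gives (2.6), with $\varepsilon_m$ a constant multiple of $\sum_{k\ge m}|\Delta\vartheta_k|+(\sum_{k\ge m}\delta_k^2)^{1/2}$. □

We now prepare the converse. The aim is to find bounded motions of $Ax_n$ and $By_n$ that feed an unbounded amount of energy into the kernels of $A$ and $B$.

**Definition 2.3** A real sequence is *rising* if its partial sums $S_n$ satisfy $S_n\to+\infty$ and $\inf_{m\le n}(S_n-S_m)>-\infty$.

A rising sequence stays rising if we add to it a nonnegative sequence or a sequence with bounded partial sums.

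**Lemma 2.4** *If (S1) fails, there is $h\in\ell^2$ with bounded partial sums such that $\{\gamma_nh_n\}$ is rising.*

*Proof* For finitely supported $h$, let $R_n(h)=\sum_{k\ge n}h_k$ and $\|h\|_*=\|h\|_2+\sup_n|R_n(h)|$. Suppose that the functional $h\mapsto\sum\gamma_nh_n$ is bounded in this norm. The Hahn–Banach theorem in $\ell^2\oplus c_0$ then gives $d\in\ell^2$ and $e\in\ell^1$ with

$$\sum\gamma_nh_n=\sum d_nh_n+\sum e_nR_n(h).$$

Testing on unit vectors gives $\gamma_k=d_k+\sum_{n\le k}e_n$, which is (S1).

The functional is therefore unbounded. It is also unbounded on the sequences supported in any fixed tail $[m,\infty)$. Indeed, deleting the first $m$ entries does not increase $\|h\|_*$, and it changes the functional by at most a constant times $\|h\|_*$.

Given $j\ge1$ and $m$, choose $h$ supported in $[m,\infty)$ with $\|h\|_*\le2^{-j}$ and $\sum\gamma_nh_n\ge1$. Choose an interval of integers on which the sum of $\gamma_nh_n$ is largest. Restrict $h$ to this interval and divide by that sum. The resulting sequence $h^{(j)}$ has $\ell^2$ norm at most $2^{-j}$ and partial sums of modulus at most $2^{1-j}$. By maximality, the partial sums of $\gamma_nh_n^{(j)}$ lie in $[0,1]$, and their final value is $1$.

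Choose the $h^{(j)}$ with successive disjoint supports and add them. □

We identify $\mathbb R^2$ with $\mathbb C$, with its real inner product. For arbitrary sequences $p_n,q_n\in\mathbb C$, put

$$a_n=\langle p_{n+1},\,\gamma_n(q_n-p_n)-\alpha\Delta p_n\rangle,\qquad b_n=\langle q_{n+1},\,\gamma_n(p_{n+1}-q_n)-\beta\Delta q_n\rangle. \tag{2.8}$$

**Proposition 2.5** *Let $\{\gamma_n\}$ be bounded, and suppose that (S1) or (S2) fails. There are bounded sequences $p_n,q_n\in\mathbb C$ for which $\{a_n-a_n^2\}$ and $\{b_n-b_n^2\}$ are both rising.*

*Proof* *Case 1: (S1) fails.* Take $h$ from Lemma 2.4. Choose a bounded real sequence $p_n\ge1$ with $\Delta(p_n^2)=h_n$, and let $q_n=(p_n+p_{n+1})/2$. Then $|\Delta p_n|\le|h_n|$, and

$$\begin{aligned}
a_n&=\Big(\frac{\gamma_n}2-\alpha\Big)p_{n+1}\Delta p_n=\frac14\gamma_nh_n-\frac\alpha2\Delta(p_n^2)+O(h_n^2),\\
b_n&=\frac{\gamma_n}2q_{n+1}\Delta p_n-\beta q_{n+1}\Delta q_n=\frac14\gamma_nh_n-\frac\beta2\Delta(q_n^2)+O(h_n^2+h_{n+1}^2).
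\end{aligned}$$

Both sequences are square-summable. Thus $a_n-a_n^2$ and $b_n-b_n^2$ differ from $\gamma_nh_n/4$ by sequences with bounded partial sums, and they are rising.

*Case 2: (S1) holds and (S2) fails.* The sequence $f_n=(g_n-4/3)_+$ has bounded variation, and $\sum f_n^2=\infty$. For $c\in(0,1]$, put

$$\omega_n=\sqrt{cf_n},\quad\rho_n=1+\tfrac32\kappa\omega_n^2,\quad p_0=1,\quad p_{n+1}=e^{2i\omega_n}p_n,\quad q_n=\rho_ne^{i\omega_n}p_n.$$

Then

$$\begin{aligned}
a_n&=(\alpha-\gamma_n)\cos2\omega_n+\gamma_n\rho_n\cos\omega_n-\alpha,\\
b_n&=\rho_{n+1}\big((\beta-\gamma_n)\rho_n\cos(\omega_n+\omega_{n+1})+\gamma_n\cos\omega_{n+1}-\beta\rho_{n+1}\big).
\end{aligned}$$

Since $|\cos s-\cos t|\le|s^2-t^2|/2$, replacing $\omega_{n+1},\rho_{n+1}$ by $\omega_n,\rho_n$ changes $b_n$ by $O(|\Delta(\omega_n^2)|)$. Taylor expansion now gives

$$\begin{aligned}
a_n&=\tfrac32\alpha\big(\gamma_n-\tfrac43\big)\omega_n^2+O(\omega_n^4),\\
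b_n&=\tfrac32\beta\big(\gamma_n-\tfrac43\big)\omega_n^2+O\big(\omega_n^4+|\Delta(\omega_n^2)|\big),
\end{aligned}\tag{2.9}$$

with constants independent of $c$. Also,

$$(\gamma_n-\tfrac43)f_n=f_n^2+d_nf_n\ge\tfrac12(f_n^2-d_n^2).$$

Hence, for a constant $K$ independent of $c$, both $a_n-a_n^2$ and $b_n-b_n^2$ are at least

$$\big(\tfrac34\min\{\alpha,\beta\}\,c-Kc^2\big)f_n^2-K\big(d_n^2+|\Delta f_n|\big).$$

For small $c$ this sequence is rising. □

**Lemma 2.6** *Let $z_n\in\mathbb R^3$ be distinct points with $\|z_n\|\to\infty$, and let $\langle\xi_n,z_n-\xi_n\rangle>0$ for all $n$. There is a $C^\infty$ firmly quasi-nonexpansive mapping $U$ on $\mathbb R^3$ with $\operatorname{Fix}(U)=\{0\}$ and $Uz_n=\xi_n$.*

*Proof* Choose disjoint closed balls of radius at most $1$ centered at the $z_n$, such that $\langle\xi_n,z-\xi_n\rangle>0$ on the $n$th ball. This family is locally finite and avoids $0$. Let $\chi_n$ be a smooth function with values in $[0,1]$, supported in the $n$th ball, with $\chi_n(z_n)=1$. Put

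$$Uz=\frac z2+\sum_n\chi_n(z)\Big(\xi_n-\frac z2\Big).$$

The inequality $\langle\xi,z-\xi\rangle>0$ is equivalent to $\|\xi-z/2\|<\|z\|/2$. Therefore $\langle Uz,z-Uz\rangle>0$ for every $z\ne0$, while $U0=0$. □

## 3 Main results

We first prove that the conditions are sufficient. Condition (iii) is not needed.

**Theorem 3.1** *Suppose that (R), (S1) and (S2) hold. Let $\{w_n\}$ be generated by (1.4) for an admissible problem, from any initial point.*

1. *If $\tau_n\equiv0$, then $\{w_n\}$ converges weakly to a point of $\Gamma$.*
2. *If $\tau_n\in(0,1)$ satisfies (i) and (ii), then $\{w_n\}$ converges strongly to $\bar w$.*

*Proof* If $\lambda_B\le\lambda_A/2$, replace $\lambda_B$ by a number slightly larger than $\lambda_A/2$. The new $\gamma_*$ is as close to $2/\lambda_A$ as we wish, so by (R) all the hypotheses persist. The case $\lambda_A\le\lambda_B/2$ is symmetric. After normalization we may thus assume $|\kappa|<1/3$. After discarding finitely many indices, Proposition 2.2 applies, with $\varepsilon_m\le1/2$ for all $m$.

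*Boundedness.* By (2.4), there is $L\ge V_0$ such that $V_k>L$ implies $\|w_k-w^*\|>\|w^*\|$, and hence $\ell_k>0$. Suppose that there is a first index $n$ with $V_n>2L$, and let $m<n$ be the last earlier index with $V_m\le L$. Then (2.6) gives $V_n-L\le V_n/2$, a contradiction. So $\{w_n\}$ is bounded.

*Cluster points.* Suppose that $E_k\to0$ and $r_k\to0$ along a subsequence. By (2.7) and (2.1), the vectors $\Delta w_k$, $s_k$ and $r_{k+1}$ tend to zero along it. So does $(1-\tau_k)\hat w_k-w_{k+1}$. Since $U$ and $T$ are demiclosed, every weak cluster point of $w_{k+1}$ along this subsequence belongs to $\Gamma$.

*Proof of 1.* Here $\mu_k=0$. By (2.6) and (2.5), the series $\sum E_k$ and $\sum\|r_k\|^4$ converge, so all weak cluster points of $\{w_n\}$ lie in $\Gamma$. Also $\limsup_nV_n\le V_m+O(\varepsilon_m)$, so $V_n$ converges. With $\vartheta=\lim\vartheta_n$, we have

$$V_n=\|w_n-w^*\|^2+\vartheta[w_n-w^*]^2+o(1).$$

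This holds for each $w^*\in\Gamma$, with the same $\vartheta$. Apply Lemma 1.5 in the equivalent Hilbert norm $(\|w\|^2+\vartheta[w]^2)^{1/2}$.

*Proof of 2.* Take $w^*=\bar w$. We have $\mu_k>0$, $\mu_k\to0$ and $\sum\mu_k=\infty$. Fix $\varepsilon>0$. By (2.5), (2.6) and boundedness, there is $c>0$ such that, for all large $m$ and all $n>m$,

$$V_n-V_m+\sum_{k=m}^{n-1}G_k\le\varepsilon,\qquad\text{where }\ G_k=c\big(E_k+\|r_k\|^4\big)+\mu_k\ell_{k+1}. \tag{3.1}$$

We claim that there is $b>0$ such that $G_k\ge b\mu_k$ for all large $k$ with $V_{k+1}>\varepsilon$. Otherwise, along some subsequence, $V_{k+1}>\varepsilon$ and $\limsup G_k/\mu_k\le0$. Along it we get $\limsup\ell_{k+1}\le0$, and also $E_k+\|r_k\|^4\to0$ because $\{\ell_k\}$ is bounded. The weak cluster points of $w_{k+1}$ then lie in $\Gamma$, so $\liminf\langle w_{k+1}-\bar w,\bar w\rangle\ge0$. But

$$\ell_{k+1}=Z_{k+1}+\langle w_{k+1}-\bar w,\bar w\rangle,\qquad Z_{k+1}\ge\varepsilon/K,$$

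which is a contradiction.

The claim, (3.1) and $\sum\mu_k=\infty$ show that $V_m\le\varepsilon$ for infinitely many $m$. If $n$ is large and $V_n>\varepsilon$, apply (3.1) with the last such $m<n$. This gives $V_n\le2\varepsilon$. Hence $V_n\to0$, and $w_n\to\bar w$. □

Next we prove that neither condition can be weakened.

**Theorem 3.2** *Let $\{\gamma_n\}$ be a bounded positive sequence for which (S1) or (S2) fails. There is a nonincreasing sequence $\tau_n^*\in(0,1)$, satisfying (i)–(iii), with the following property. For every sequence with $0\le\tau_n\le\tau_n^*$, there is an admissible problem with*

$$H_1=H_2=\mathbb R^3,\quad H_3=\mathbb R^2,\quad U,T\in C^\infty,\quad\operatorname{Fix}(U)=\operatorname{Fix}(T)=\{0\},$$

*for which some sequence generated by (1.4) satisfies $\|w_n\|\to\infty$.*

*Proof* Take $p_n,q_n$ from Proposition 2.5. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and let

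$$A(\zeta,u)=\zeta/\sqrt\alpha,\qquad B(\zeta,v)=\zeta/\sqrt\beta.$$

We look for an orbit of the form $x_n=(\sqrt\alpha\,p_n,u_n)$, $y_n=(\sqrt\beta\,q_n,v_n)$. With $\hat x_n,\hat y_n$ defined as in (1.4), formula (2.8) gives

$$\langle x_{n+1},\hat x_n-x_{n+1}\rangle=a_n-u_{n+1}\Delta u_n,\qquad\langle y_{n+1},\hat y_n-y_{n+1}\rangle=b_n-v_{n+1}\Delta v_n. \tag{3.2}$$

*Choice of $\tau_n^*$.* Put $S_n=2\sum_{k<n}(a_k-a_k^2)$ and $S_n^*=\max_{k\le n}S_k$. Then $S_n^*\to\infty$, and $0\le S_n^*-S_n\le L$ for some $L$.

Partition the indices into consecutive finite intervals $I_1,I_2,\dots$ of nondecreasing length such that $\sum_{n\in I_j}\Delta S_n^*\ge2$. We require the same for the sums formed from $b_n$. For a large constant $K$, put

$$\tau_n^*=\frac1{3(K+3)\,j\,|I_j|}\qquad(n\in I_j).$$

This sequence is nonincreasing and satisfies (i)–(iii).

*Choice of $u_n$ and $v_n$.* Define

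$$W_0=K+1,\qquad W_{n+1}=(1-3\tau_n^*)W_n+2(a_n-a_n^2).$$

The numbers $W_n^*=W_n+S_n^*-S_n$ satisfy

$$W_{n+1}^*\ge(1-3\tau_n^*)W_n^*+\Delta S_n^*,\qquad\Delta S_n^*\ge0.$$

Moreover,

$$\prod_{n\in I_j}(1-3\tau_n^*)\ge1-\frac1{(K+3)j}\ge1-\frac1{K+j+2}.$$

By induction on $j$, we get $W_n^*\ge K+j$ at the first index of $I_j$, and $W_n^*\ge K+j-1$ throughout $I_j$. Thus $W_n\ge K-L$ and $W_n\to\infty$. Put $u_n=\sqrt{W_n}$, and define $v_n$ in the same way from $b_n$.

*The inequalities (1.5).* The sequences $a_n$ and $p_n$ are bounded, and $u_nu_{n+1}\le(W_n+W_{n+1})/2\le W_n+1/4$. So there is $L'>0$, independent of $K$, such that

$$\langle x_{n+1},\hat x_n\rangle=a_n+\alpha|p_{n+1}|^2+u_nu_{n+1}\le W_n+L',$$

$$\frac12(\Delta u_n)^2\le\frac{(\Delta W_n)^2}{2W_n}\le9(\tau_n^*)^2W_n+\frac{L'a_n^2}{W_n}.$$

Use (3.2) and the identity $u_{n+1}\Delta u_n=\frac12\Delta W_n+\frac12(\Delta u_n)^2$. For $0\le\tau_n\le\tau_n^*$ we obtain

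$$\begin{aligned}
\langle x_{n+1},(1-\tau_n)\hat x_n-x_{n+1}\rangle&\ge\tfrac32\tau_n^*W_n+a_n^2-\tfrac12(\Delta u_n)^2-\tau_n^*(W_n+L')\\
&\ge\tau_n^*\Big(\big(\tfrac12-9\tau_n^*\big)W_n-L'\Big)+a_n^2\Big(1-\frac{L'}{W_n}\Big)>0,
\end{aligned}$$

provided $K$ is large enough. In the same way, $\langle y_{n+1},(1-\tau_n)\hat y_n-y_{n+1}\rangle>0$.

*The mappings.* Fix $\{\tau_n\}$. Each $u_n$ occurs in at most two of these strict inequalities. We may therefore perturb $u_0,u_1,\dots$ in turn, each by less than $1$, so that the inequalities persist and the numbers $(1-\tau_n)u_n$ are distinct. We do the same with $v_n$.

The points $(1-\tau_n)\hat x_n$ are now distinct and tend to infinity. Lemma 2.6 gives $U$ with $U((1-\tau_n)\hat x_n)=x_{n+1}$, and likewise $T$. The resulting problem is admissible, $\{w_n\}$ satisfies (1.4), and $\|w_n\|\ge u_n\to\infty$. □

**Corollary 3.3** *Under (R), the following are equivalent.*

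1. *Conditions (S1) and (S2) hold.*
2. *Algorithm (1.2) converges weakly to a solution for every admissible problem and initial point.*
3. *Algorithm (1.4) converges strongly to $\bar w$ for every admissible problem, initial point and sequence $\tau_n\in(0,1)$ satisfying (i)–(iii).*

*For a constant step $\gamma>0$, not assumed to satisfy (R), statement 2 holds if and only if*

$$\gamma<\frac2{\max\{\lambda_A,\lambda_B\}}\qquad\text{and}\qquad\gamma\le\frac23\Big(\frac1{\lambda_A}+\frac1{\lambda_B}\Big).$$

*Proof* Apply Theorem 3.1, and Theorem 3.2 with $\tau_n=0$ and with $\tau_n=\tau_n^*$. By symmetry, it remains to exclude a constant step $\gamma\ge2/\lambda_A$. On the real line take $A=\sqrt{\lambda_A}$, $B=0$ and $U=T=I$. Then $x_n=(1-\gamma\lambda_A)^nx_0$ does not converge for $x_0\ne0$. □

*Remark 3.4* Let $\lambda_A=\lambda_B=1$ and $s>0$. Each of the sequences

$$\gamma_n=\tfrac12+\tfrac14(-1)^n(n+1)^{-s},\qquad\gamma_n=\tfrac43+\tfrac14(n+1)^{-s}$$

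works for all admissible problems exactly when $s>1/2$. For the first sequence, note that (S1) implies $\sum(\Delta\gamma_n)^2<\infty$. Thus convergent steps inside Moudafi's interval can fail, while steps that always exceed $4/3$ can succeed.

We return to problem (1.3), where $T_1,T_2$ are firmly quasi-nonexpansive or nonexpansive.

**Algorithm 3.5** *For $i=1,2$, let $\tilde T_i$ be one of the following: $T_i$, if it is demiclosed and firmly quasi-nonexpansive; $(I+T_i)/2$, if $T_i$ is nonexpansive; or $P_{\operatorname{Fix}(T_i)}$. Choose $\nu>0$ with $\nu\|A_1\|^2\le1$ and $\nu\|B_1\|^2\le1$. Let $U$ be the arithmetic mean of all the mappings*

$$\tilde T_1,\qquad P_{C_i},\qquad I-\nu A_1^*(I-P_{D_i})A_1.$$

*Define $T$ in the same way from $\tilde T_2,Q_j,\Theta_j,B_1$, and generate $\{w_n\}$ by (1.4).*

**Corollary 3.6** *Suppose that (1.3) is consistent, that the steps satisfy (R), (S1) and (S2), and that $\tau_n\in(0,1)$ satisfies (i) and (ii). Then Algorithm 3.5 converges strongly to the minimum-norm solution of (1.3).*

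*Proof* Let $\Omega$ be the set of points that satisfy the constraints of (1.3) involving $x$ alone, and let $m$ be the number of mappings averaged in $U$. Clearly $\Omega\subset\operatorname{Fix}(U)$. For $q\in\Omega$, inequality (1.5) and convexity of the squared norm give

$$m\langle x-Ux,x-q\rangle\ge\|x-\tilde T_1x\|^2+\sum_i\operatorname{dist}(x,C_i)^2+\nu\sum_i\operatorname{dist}(A_1x,D_i)^2\ge m\|x-Ux\|^2.$$

Hence $\operatorname{Fix}(U)=\Omega$ and $U$ is firmly quasi-nonexpansive. The first inequality also shows that $U$ is demiclosed, because $\tilde T_1$ is demiclosed and the distances are weakly lower semicontinuous. The same holds for $T$. Apply Theorem 3.1. □

## 4 Linear examples

The mappings in Theorem 3.2 are nonlinear, and the regularization there is chosen to suit the steps. For periodic steps, linear firmly nonexpansive mappings suffice, and no vanishing regularization restores convergence.

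**Lemma 4.1** *Let invertible real matrices $\Phi_k$ converge to a matrix $\Phi$ of spectral radius greater than $1$. Then $\|\Phi_k\cdots\Phi_0w\|$ grows exponentially for some $w$.*

*Proof* Split the space into the $\Phi$-invariant subspaces $X_1,X_2$ belonging to the eigenvalues of modulus greater than $1$ and at most $1$. For some $c>0$ and suitable norms, $|\Phi v|\ge(1+3c)|v|$ on $X_1$ and $|\Phi v|\le(1+c)|v|$ on $X_2$. For large $k$, the matrix $\Phi_k$ preserves the cone $|v_2|\le|v_1|$ and multiplies $|v_1|$ on it by at least $1+2c$. Pull back a nonzero vector of this cone through the finitely many earlier matrices. □

For linear $U,T$, a step of (1.4) is invertible whenever $U$, $T$, $I-\gamma_nA^*A$ and $I-\gamma_nB^*B$ are invertible. This will be so in both examples. By Lemma 4.1, it then suffices to show that the period map of (1.2) has spectral radius greater than $1$.

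**Example 4.2** *Let $\gamma_n\equiv\gamma$ with $\gamma_*<\gamma<2/\max\{\lambda_A,\lambda_B\}$. There is an admissible problem with linear firmly nonexpansive $U,T$ on $\mathbb R^2$ such that, for every sequence $\tau_n\to0$, some orbit of (1.4) grows exponentially.*

*Proof* In the normalization of Section 2 we have $4/3<\gamma<2\min\{\alpha,\beta\}$, so $\alpha,\beta<4/3<\gamma$. On $\mathbb C$, take $A=\alpha^{-1/2}I$ and $B=\beta^{-1/2}I$. Then $I-\gamma A^*A$ and $I-\gamma B^*B$ are invertible. Put

$$p_n=R^ne^{2in\omega},\quad q_n=(1+\tfrac32\kappa\omega^2)e^{i\omega}p_n,\quad x_n=\sqrt\alpha\,p_n,\quad y_n=\sqrt\beta\,q_n.$$

For $R=1$ and small $\omega>0$, expansion (2.9) gives $a_0,b_0>0$. These inequalities persist for some $R>1$.

Since $a_0=\langle x_1,\hat x_0-x_1\rangle>0$, the complex number $\zeta=x_1/\hat x_0$ satisfies $|2\zeta-1|<1$. So $U=\zeta I$ is invertible and firmly nonexpansive. Define $T$ likewise. The sequences $x_n,y_n,\hat x_n,\hat y_n$ are geometric with the same ratio, of modulus $R$. Hence $(x_n,y_n)$ is an exponentially growing orbit of (1.2). □

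**Example 4.3** *Let $\{\gamma_n\}$ be any nonconstant periodic positive sequence. There is an admissible problem with a linear firmly nonexpansive $U$ on $\mathbb R^2$, with $T=I$ on $\mathbb R$, and with $\Gamma=\{0\}$ such that, for every sequence $\tau_n\to0$, some orbit of (1.4) grows exponentially.*

*Proof* Write $x=(u,\xi)$. For small $\nu,\eta>0$ and real $\varepsilon$, put

$$A(u,\xi)=\big(\eta(u+\xi),\,\nu\xi\big),\qquad By=(\eta y,0),\qquad U=\left(I+\begin{pmatrix}0&\varepsilon\\-\varepsilon&1\end{pmatrix}\right)^{-1}.$$

The mapping $U$ is the resolvent of a monotone matrix, so it is firmly nonexpansive for either sign of $\varepsilon$. For $\varepsilon\ne0$ we have $\Gamma=\{0\}$. The norm bounds and the required invertibility hold when $\nu$ and $\eta$ are small.

With $\rho_n=u_n+\xi_n-y_n$ and $\sigma_n=u_{n+1}+\xi_{n+1}-y_n$, algorithm (1.2) reads

$$\begin{cases}u_{n+1}+\varepsilon\xi_{n+1}=u_n-\eta^2\gamma_n\rho_n,\\ 2\xi_{n+1}-\varepsilon u_{n+1}=(1-\nu^2\gamma_n)\xi_n-\eta^2\gamma_n\rho_n,\\ y_{n+1}=y_n+\eta^2\gamma_n\sigma_n.\end{cases}\tag{4.1}$$

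Let $\Phi(\varepsilon)$ be its period map. All sums below run over one period.

*Choice of $\nu$.* For small $\nu$, the recursion $2\chi_{n+1}=(1-\nu^2\gamma_n)\chi_n+1$ has a unique periodic solution. It has the form $\chi_n=1+\nu^2\psi_n+O(\nu^4)$, where $\psi$ is periodic and $\gamma_n=\psi_n-2\psi_{n+1}$. Since $\gamma$ is not constant, neither is $\psi$, and

$$\sum\gamma_n\Delta\psi_n=-\frac32\sum(\Delta\psi_n)^2<0.$$

Fix $\nu$ so small that $\sum\gamma_n\Delta\chi_n\ne0$.

*Choice of $\eta$.* For $\varepsilon=0$, every step of (4.1) fixes $e=(1,0,1)$. Consider (4.1) with $\varepsilon=0$ and with a constant $t$ added to the right side of the second equation. Differentiating (4.1) in $\varepsilon$ along the orbit of $e$ shows that the period map of this forced system is

$$w\mapsto\Phi(0)w+t\,\Phi'(0)e.$$

For a periodic solution of the forced system, put $\delta_n=u_n-y_n$. Then $\rho_n=\delta_n+\xi_n$ and $\sigma_n=\delta_n+\xi_{n+1}-\eta^2\gamma_n\rho_n$, and

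$$\begin{gathered}\Delta\delta_n=-\eta^2\gamma_n(\rho_n+\sigma_n),\qquad2\xi_{n+1}=(1-\nu^2\gamma_n)\xi_n-\eta^2\gamma_n\rho_n+t,\\ \sum\gamma_n\rho_n=\sum\gamma_n\sigma_n=0.\end{gathered}\tag{4.2}$$

This is a finite homogeneous linear system in $t$ and the periodic sequences $\delta,\xi$. Its coefficients are continuous in $\eta$.

At $\eta=0$, system (4.2) says that $\delta$ is constant, $\xi=t\chi$, and $t\sum\gamma_n\Delta\chi_n=0$. So $t=0$ and $\xi=0$, and then $\sum\gamma_n\rho_n=0$ gives $\delta=0$. Injectivity is an open condition, so we may fix a small $\eta>0$ for which (4.2) has only the zero solution. Consequently,

$$\ker(I-\Phi(0))=\mathbb Re,\qquad\Phi'(0)e\notin\operatorname{ran}(I-\Phi(0)).$$

*Choice of $\varepsilon$.* Computing in a basis $e,e_2,e_3$, we get

$$\det(I-\Phi(\varepsilon))=-\varepsilon\det\big(\Phi'(0)e,\ (I-\Phi(0))e_2,\ (I-\Phi(0))e_3\big)+O(\varepsilon^2),$$

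and the coefficient of $\varepsilon$ is nonzero. For small $\varepsilon$ of the appropriate sign, $\det(I-\Phi(\varepsilon))<0$. Then $\Phi(\varepsilon)$ has a real eigenvalue greater than $1$. □

## 5 Conclusions

Within the range (R), the minimum-norm convergence obtained by Xu and Shi extends to the alternating iteration (1.4), for all admissible problems, exactly when (S1) and (S2) hold. The same two conditions characterize weak convergence of Moudafi's algorithm. For firmly nonexpansive mappings, Theorem 3.1 and Section 4 settle the periodic case: a periodic sequence in the range (R) works for all consistent problems if and only if it is constant and at most $\gamma_*$. We have not determined the exact condition for nonperiodic steps in that smaller class, and we make no claim of necessity when both mappings are metric projections.
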